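# Asymptotic Variational Objectives Learn the Filter Instead of the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-space models (SSMs) are often trained by maximising an importance-weighted bound built from $M$ samples of the current filter, such as the *contrast lower bound* (COLBO) or the *variational sequential Monte Carlo* (VSMC) objective. These bounds typically lie within $O(1/M)$ of the log-likelihood rate and are used in its place. We determine what their maximisers are when the model class is flexible. For arbitrary data, a model within $\Delta$ of the optimum predicts the next $H$ observations from a *single* latent sample with squared Hellinger error $O(HM\Delta)$. Thus, for every $M$, the latent state of a maximiser encodes the true predictive distribution, and its own posterior collapses. We also show that every strongly mixing model with an informative state has a deformation that preserves its likelihood and increases the COLBO along every observation sequence. As a result, recursive COLBO ascent over unrestricted finite models cannot converge to a strictly positive model with dependent observations, even the true one. Finally, for data from a finite hidden Markov model, the best $K$-state model misses the optimum by $1/M$ times the $K$-point quantisation error of the Blackwell measure, up to constants and a logarithmic factor in $K$. For $d$ hidden states and an absolutely continuous Blackwell measure, the exact order is $K^{-2/(d-1)}/M$.

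## 1 Introduction

The *importance-weighted autoencoder* (IWAE) of Burda et al. (2016) tightens the objective of the variational autoencoder (Kingma and Welling, 2014) by averaging $M$ importance weights. Two versions have been developed for SSMs. VSMC (Maddison et al., 2017; Le et al., 2018; Naesseth et al., 2018) takes its weights from a particle filter. The COLBO of Mastrototaro et al. (2024) takes them from the exact filter, and the accompanying OSIWAE algorithm maximises it recursively on a data stream. Under strong mixing, those authors prove that the COLBO and its gradient are within $O(1/M)$ of the asymptotic contrast function and its gradient.

A user of these methods wants to know which model is learned. In a regular, identifiable family, a small perturbation of the objective moves its maximiser only slightly. Flexible families, such as those of Chung et al. (2015), are far from identifiable: many latent descriptions give the same law to the observations. The likelihood is constant across these descriptions, so the variational gap chooses among them, however small it is.

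In this paper we identify that choice. There are three main results.

1. **Maximisers are predictive states** (Theorem 3.1). For any data, model and proposal, near-optimality forces one latent sample to determine the true conditional law of the future.
2. **The true model is not even stationary** (Theorems 3.3 and 3.4). An explicit deformation leaves the likelihood unchanged and increases the COLBO pathwise. This prevents OSIWAE from converging to the truth in the unrestricted finite family.
3. **States and samples trade off at a sharp rate** (Theorem 4.1). For hidden Markov data, optimising either objective over $K$-state models is equivalent, up to constants and a logarithmic factor in $K$, to quantising the law of the true filter. The bounds hold uniformly in $M$.

The effect has a useful side. For linear Gaussian models with correlated noises, it removes the variational bias in the observation law entirely, already at $M=1$ (Proposition 5.1).

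The closest earlier results concern tightness for a given model. Maddison et al. (2017) and Le et al. (2018) relate tightness of VSMC to agreement between filtering and smoothing. Turner and Sahani (2011) observe that variational learning favours parameters at which the bound is tight. Bayer et al. (2021) show that encoders which ignore future observations distort the learned model, and Lawson et al. (2022) counter this by twisting. These works anticipate the direction of our first result. To our knowledge, they contain neither its quantitative form nor an analogue of the other two. Online methods that revise past states through backward kernels (Campbell et al., 2021; Chagneux et al., 2026) use different objectives, which we do not cover.

Several ingredients come from other fields. Predictive states go back to Knight (1975) and are the causal states of Shalizi and Crutchfield (2001). Marzen and Crutchfield (2017) relate the number of nearly optimal predictive features to fractal dimensions of the measure of Blackwell (1957). Mean-preserving rounding appears in Lovejoy (1991) and Pagès and Wilbertz (2012). Equivalent realisations of an observation law are studied by Faurre (1976) and Ito et al. (1992).

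Section 2 defines the objectives. Section 3 describes what they learn, Section 4 gives the trade-off, and Section 5 treats two examples. The proofs are in the appendices.

## 2 Background

### 2.1 Model and notation

All spaces are standard Borel. The data $(Y_t)_{t\ge1}$ take values in $\mathsf Y$, and their finite-dimensional laws have densities with respect to powers of a $\sigma$-finite measure $dy$. Nothing else is assumed about them unless stated. We write $p_t^*$ for the conditional density of $Y_{t+1}$ given $Y_{1:t}$, and $P^*_{t,H}$ for the conditional law of $Y_{t+1:t+H}$ given $Y_{1:t}$.

A *model* consists of a state space $\mathsf X$, an initial law $\chi$, a predictive density $p(y\mid x)$ and an update kernel $R(x,y,dx')$. It generates
$$X_0\sim\chi,\qquad Y_{t+1}\sim p(\cdot\mid X_t),\qquad X_{t+1}\sim R(X_t,Y_{t+1},\cdot).$$
Put $\mathsf T_y(x,dx')=p(y\mid x)R(x,y,dx')$. The model's filter is given by
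$$\phi_0=\chi,\qquad \phi_{t+1}=\Phi(\phi_t,Y_{t+1}),\qquad \Phi(\phi,y)=\frac{\phi\mathsf T_y}{\phi\mathsf T_y\mathbf 1}.$$
We write $P_{x,H}$ for the model's law of the next $H$ observations when the current state is $x$.

A *classical* SSM, with transition density $m$ and emission density $g$, is the case $\mathsf T_y(x,dx')=m(x'\mid x)g(y\mid x')\,dx'$. There, $R$ is the locally optimal proposal, and we use that name in general. Conversely, every model is a classical SSM with state $(X_{t-1},X_t)$, possibly with zero transitions. A classical SSM is *strongly mixing* if $m$ and $g$ are bounded above and away from zero, as in Mastrototaro et al. (2024).

The squared Hellinger distance is $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $|\cdot|$ is the Euclidean norm.

### 2.2 The asymptotic objectives

A *proposal* is a Markov kernel $Q(x,y,\cdot)$ dominating $\mathsf T_y(x,\cdot)$. Its weight function is $w=d\mathsf T_y(x,\cdot)/dQ(x,y,\cdot)$. Given a law $\eta_t$ on $\mathsf X$, draw independently
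$$\xi_t^i\sim\eta_t,\qquad \tilde\xi_{t+1}^i\sim Q(\xi_t^i,Y_{t+1},\cdot),\qquad i=1,\dots,M.$$
Let $w^i$ be the resulting weights and $\hat p_{t+1}=M^{-1}\sum_iw^i$. The two objectives are long-run averages of $\mathbb E\log\hat p_{t+1}$, and they differ in the choice of $\eta_t$.

- The **COLBO** uses $\eta_t=\phi_t$. Averaging $\log\hat p_{t+1}$ over the draws gives its $t$-th term, written $V^M(Y_{t+1},\phi_t)$.
- **VSMC** uses $\eta_0=\chi$ and $\eta_{t+1}\propto\sum_iw^i\delta_{\tilde\xi^i_{t+1}}$.

By Jensen's inequality, the proposal $Q=R$, for which $w^i=p(Y_{t+1}\mid\xi_t^i)$, maximises $V^M$.

For either objective, define the *deficit*
$$D_t=\mathbb E\log\frac{p_t^*(Y_{t+1})}{\hat p_{t+1}}\in[0,\infty],\qquad \Delta=\limsup_{n\to\infty}\frac1n\sum_{t<n}D_t .$$
When the limits exist, $\Delta$ is the log-likelihood rate of the true law minus the asymptotic objective. Maximising the objective therefore means minimising $\Delta$.

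## 3 What the objectives learn

### 3.1 The maximisers

Draw one state from $\eta_t$ and run the model forward from it. The error of this forecast is
$$\mathcal E_{t,H}=\mathbb E\int h^2(P^*_{t,H},P_{x,H})\,\eta_t(dx),\qquad \mathcal E_H=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathcal E_{t,H}.$$
The average over $x$ is taken outside the distance. For the true model with its exact filter, the mixture $\int P_{x,H}\,\phi_t(dx)$ equals $P^*_{t,H}$, but $\mathcal E_H$ is in general positive.

**Theorem 3.1.** *Take any data, model and proposal, any $M\ge1$, and either objective. Suppose that every $D_t$ is finite. Then, with $C_0=6880$, for all $t\ge0$ and $H\ge1$,*
$$\mathcal E_{t,H}\le C_0M\sum_{j=0}^{H-1}D_{t+j},\qquad\text{and hence}\qquad \mathcal E_H\le C_0HM\Delta .$$
*For every $M$, the minimum of $\Delta$ over all models and proposals is zero. Every minimiser therefore has $\mathcal E_H=0$ for all $H$.*

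Although each term of the objective scores only one observation, a maximiser's latent state determines the true conditional law over every horizon. Moreover, two independent draws from $\eta_t$ give forecasts whose mean squared Hellinger distance is at most $4\mathcal E_{t,H}$. A maximiser thus reports no posterior uncertainty about any feature of its state that affects future observations.

The factor $M$ in Theorem 3.1 might suggest that large samples prevent this collapse. They do not, because the attainable deficit also scales as $1/M$.

**Proposition 3.2.** *Let the data come from a strongly mixing classical SSM with states $S_t$. There are $C<\infty$ and $\rho<1$ such that, for every $k\ge1$, the model with state*
$$X_t=(S_{t-k},Y_{t-k+1:t})$$
*has the true observation law, and its COLBO deficit with the locally optimal proposal is at most $C\rho^{2k}/M$ for all $M$.*

This delayed state is the one behind the entropy bounds of Birch (1962). By Theorem 3.1, any model that does at least as well satisfies $\mathcal E_H\le C_0CH\rho^{2k}$, *whatever the value of $M$*.

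### 3.2 An ascent direction that preserves the likelihood

The same tendency is present locally. For a probability measure $\nu$ on $\mathsf X$ and $s\in[0,1)$, let
$$U_s(x,\cdot)=(1-s)\delta_x+s\nu,\qquad U_s^{-1}(x,\cdot)=\frac{\delta_x-s\nu}{1-s}.$$

**Theorem 3.3.** *Suppose that $\chi\ge\epsilon\nu$ and $R(x,y,\cdot)\ge\epsilon\nu$ for some $\epsilon\in(0,1)$, and that $0<p(y\mid x)\le\bar p<\infty$. For $s\in[0,\epsilon]$, the formulas*
$$\chi^s=\chi U_s^{-1},\qquad \mathsf T^s_y=U_s\mathsf T_yU_s^{-1}$$
*define a model on the same state space with the same observation law. Let $\phi^s_t$ be its filter and $V_s^M$ its COLBO term under its locally optimal proposal. Then, for every observation sequence and all $t$ and $M$,*
$$V_s^M(y_{t+1},\phi_t^s)\ \ge\ V^M(y_{t+1},\phi_t)+\frac{s}{2M\bar p^{\,2}}\operatorname{Var}_\nu\big[p(y_{t+1}\mid\cdot)\big].\tag{1}$$

Every strongly mixing SSM satisfies the hypotheses, with $\nu$ the normalised reference measure, once its first filter is taken as the initial law. The $O(1/M)$ gradient bias thus has a nonzero component in a direction along which the likelihood is exactly flat.

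In the deformed model, $Y_{t+1}$ depends on both $X_t$ and $X_{t+1}$. A restricted parametric family may exclude this direction, but strong mixing does not. Indeed, let $\mathsf X$ and $\mathsf Y$ be finite and let every entry $\mathsf T_y(x,x')$ be positive. Choose a positive stochastic matrix $G$ on $\mathsf Y$ close to the identity. Then
$$m\big((x',a')\mid(x,a)\big)=\sum_y\mathsf T_y(x,x')\,G^{-1}(y,a'),\qquad g\big(y\mid(x',a')\big)=G(a',y)$$
define a strongly mixing classical SSM. It has the same observation law, and the same COLBO under locally optimal proposals.

We now apply Theorem 3.3 to the learning algorithm itself. Let $\mathsf X$ and $\mathsf Y$ be finite, and let $\Theta$ be an open Euclidean set. Assume that $\theta\mapsto(\mathsf T^\theta,Q^\theta)$ is a smooth submersion into the manifold of strictly positive model kernels and proposals. Unrestricted softmax parameters are an example. Alternatively, let $\theta\mapsto\mathsf T^\theta$ be such a submersion and use the locally optimal proposal.

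With exact filter $\phi_t$ and tangent filter $\psi_t$, the OSIWAE recursion of Mastrototaro et al. (2024) reads
$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\gamma_{t+1}\big\{\partial_\theta V^M_{\theta_t}(Y_{t+1},\phi_t)+\partial_\phi V^M_{\theta_t}(Y_{t+1},\phi_t)\,\psi_t\big\},\\
\phi_{t+1}&=\Phi_{\theta_{t+1}}(\phi_t,Y_{t+1}),\\
\psi_{t+1}&=\partial_\theta\Phi_{\theta_{t+1}}(\phi_t,Y_{t+1})+\partial_\phi\Phi_{\theta_{t+1}}(\phi_t,Y_{t+1})\,\psi_t .
\end{aligned}\tag{2}
$$

**Theorem 3.4.** *Let the step sizes be positive and nonincreasing, with $\sum_t\gamma_t=\infty$. Take any observation sequence in which every symbol has a positive limiting frequency, and any $M\ge1$. If the iterates (2) converge to some $\theta_\infty\in\Theta$, then $p_{\theta_\infty}(y\mid x)$ does not depend on $x$. That is, the limiting model has i.i.d. observations.*

In particular, if the data come from a model in this family with dependent observations, the recursion almost surely does not converge to the true parameter, even when started there.

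## 4 The trade-off between states and samples

Let the data come from a stationary classical hidden Markov model (HMM) with states $S_t\in\{1,\dots,d\}$, where $d\ge2$. Denote its transition matrix by $A$ and its emission densities by $g_1,\dots,g_d$.

**Assumption A.** All entries of $A$ are at least $\epsilon>0$. For some $H$, the $d$ laws of $Y_{1:H}$ given $S_1=i$ are linearly independent.

The *belief* is the row vector $b_t=\mathbb P(S_{t+1}=\cdot\mid Y_{1:t})$. By stationarity and martingale convergence, its law converges to the *Blackwell measure* $\mu$, the law of $\mathbb P(S_1=\cdot\mid Y_{-\infty:0})$. The $K$-point quantisation error of $\mu$ is
$$e_K^2=\inf_{\#\Gamma\le K}\int\operatorname{dist}(b,\Gamma)^2\,\mu(db).$$

For either objective, let $\Delta_K^M$ be the infimum of $\Delta$ over all proposals and all models with at most $K$ states. These include every classical $K$-state HMM. Maximum likelihood attains its optimum at $K=d$, but the variational objectives generally do not.

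**Theorem 4.1.** *Under Assumption A there are constants $c,C>0$, depending only on the data-generating HMM, such that the following hold for both objectives and all $M\ge1$.*

*(i) For all $K\ge1$, $\ \Delta_K^M\ge c\,e_K^2/M$.*

*(ii) For all $k\ge1$, $\tau\in(0,1/2]$ and $K\ge Ck\log(1/\tau)$, $\ \Delta_K^M\le C(e_k^2+\tau^2)/M$.*

*(iii) For all $K\ge C$, $\ \Delta_K^M\le CK^{-2/(d-1)}/M$.*

*The models that achieve (ii) and (iii) do not depend on $M$ and have exactly the true observation law.*

No regularity of $\mu$ is required. This matters for finite alphabets, where $\mu$ is often fractal.

**Corollary 4.2.** *Under Assumption A, the following hold uniformly in $M$.*

*(a) If $\mu$ has quantisation dimension $\mathfrak D\in(0,\infty)$, meaning that $e_K^2=K^{-2/\mathfrak D+o(1)}$ (Graf and Luschgy, 2000), then*
$$\Delta_K^M=K^{-2/\mathfrak D+o(1)}/M .$$

*(b) If $\mu$ has a nonzero absolutely continuous part on the simplex, then for all large $K$,*
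$$\Delta_K^M\asymp K^{-2/(d-1)}/M .$$

*(c) If $K$ is large and a model has deficit at most $2\Delta_K^M$, then there is a map $\pi:\mathsf X\to\mathbb R^d$ with*
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\int|\pi(x)-b_t|^2\,\eta_t(dx)\le C'K^{-2/(d-1)},$$
*where $C'$ depends only on the data-generating HMM.*

Part (c) says that the learned states form a codebook for the true belief, with an accuracy guarantee that does not involve $M$. Also, if $\mu$ has infinite support, then $\Delta_K^M$ is positive for every $K$ and tends to zero. In that case every finite model is beaten by a larger one, so the asymptotic objective does not identify the number of hidden states.

## 5 Examples

### 5.1 Multivariate linear Gaussian SSM

Consider the models
$$X_{t+1}=FX_t+W_{t+1},\qquad Y_{t+1}=BX_t+W'_{t+1}.$$
The pairs $(W_t,W'_t)$ are i.i.d. centred Gaussian with joint covariance $\Omega$, and $\operatorname{Cov}W'_t$ is positive definite. This class contains the classical linear Gaussian SSMs of the same state dimension.

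Take $\chi=N(0,\Sigma)$, where $\Sigma$ solves the filtering Riccati equation, so that the filter covariance is constant. Let $L$ be the Kalman gain and $\Xi$ the innovation covariance, and put
$$\Omega_1=\binom LI\,\Xi\,\binom LI^{\!\top}.$$

**Proposition 5.1.** *For $s\in[0,1]$, replace $\Omega$ by $(1-s)\Omega+s\Omega_1$ and $\Sigma$ by $(1-s)\Sigma$, and use locally optimal proposals. The likelihood does not depend on $s$. For every observation sequence and every $M$, each COLBO term is nondecreasing in $s$ and equals the log predictive density at $s=1$. It is strictly increasing unless $B\Sigma=0$. If $(F,B)$ is observable, then $B\Sigma=0$ only when $\Sigma=0$.*

On any data record, the COLBO and the log-likelihood therefore have the same supremum over this class, even for $M=1$. Every observable local maximiser of the COLBO has $\Sigma=0$, which means that its latent state *is* the Kalman filter mean.

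### 5.2 HMM with Gaussian emissions

Let $A$ be positive and invertible, and let $g_i=N(m_i,I)$ on $\mathbb R^{d-1}$ with affinely independent means. Assumption A holds with $H=1$. For each current belief, the next belief is a diffeomorphic image of the next observation, so $\mu$ is absolutely continuous. Hence
$$\Delta_K^M\asymp\frac{1}{M\,K^{2/(d-1)}} .$$
The true model has $d$ states, so by Theorem 4.1(i) its deficit is at least $ce_d^2/M$. It is therefore suboptimal by a factor of order at least $K^{2/(d-1)}$, uniformly in $M$.

## 6 Conclusion

Over flexible model classes, the COLBO and the VSMC objective favour models whose latent state encodes the true belief. Increasing $M$ shrinks the variational gap without changing this preference. The learned model can predict very well, but its posterior should not be read as uncertainty about an underlying physical state.

Three questions remain. Theorem 3.4 excludes interior limits of the exact recursion without describing its limit set. The logarithmic factor in Theorem 4.1(ii) may be removable for many singular Blackwell measures. Finally, our lower bounds use independent ancestor draws, and stratified or systematic resampling may give a different trade-off.

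## Appendix A Proofs of Section 3

This appendix has four parts.

- Section A.1 bounds the divergence of a sampled mixture from below.
- Section A.2 passes from one step to many and proves Theorem 3.1.
- Section A.3 proves Proposition 3.2 and Theorem 3.3.
- Section A.4 proves Theorem 3.4.

### A.1 A lower bound for sampled mixtures

**Lemma A.1.** *Let $p^*$ be a probability density and $(p_x)$ a measurable family of probability densities. If $\xi^1,\dots,\xi^M$ are i.i.d. with law $\eta$, then*
$$\int h^2(p^*,p_x)\,\eta(dx)\le43M\;\mathbb E\,\mathrm{KL}\Big(p^*\,\Big\|\,\frac1M\sum_ip_{\xi^i}\Big).$$

*Proof.* Let $\varphi(u)=u-1-\log u$, so that $\varphi(u)\ge(\sqrt u-1)^2$. For any density $q$,
$$\mathrm{KL}(p^*\|q)=\int_{p^*>0}p^*\varphi(q/p^*)+\int_{p^*=0}q .$$
On $\{p^*=0\}$, the Hellinger and KL integrands have equal expectations. It therefore suffices to show that i.i.d. nonnegative variables $W_i$ with finite mean $m$ satisfy
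$$\mathbb E(\sqrt{W_1}-1)^2\le43M\,\mathbb E\varphi(\bar W),\tag{3}$$
where a bar denotes the average over $i$.

We may assume $m>0$. Put $v_i=W_i/m$, so that $\mathbb E\varphi(\bar W)=\varphi(m)+\mathbb E\varphi(\bar v)$. For $|a|\le1/2$, minimising $\varphi(u)-a(u-1)$ over $u$ gives
$$\varphi(u)\ge a(u-1)+a+\log(1-a)\ge a(u-1)-a^2 .$$
Apply this with $u=\bar v$ and $a=\frac12(\bar\zeta-\mathbb E\zeta_1)$, where $\zeta_i=v_i/(1+v_i)\in[0,1)$.

Set $J=\mathbb E[(v_1-1)^2/(1+v_1)]$. Since $\zeta_1-\frac12=(v_1-1)/(2(1+v_1))$, independence gives
$$\mathbb E[a(\bar v-1)]=\frac{J}{4M},\qquad \mathbb Ea^2\le\frac{J}{16M}.$$
Hence
$$\mathbb E\varphi(\bar v)\ge\frac{3J}{16M}\ge\frac3{16M}\,\mathbb E(\sqrt{v_1}-1)^2 .$$

If $m\le4$, write $\sqrt{W_1}-1=\sqrt m(\sqrt{v_1}-1)+(\sqrt m-1)$. This gives
$$\mathbb E(\sqrt{W_1}-1)^2\le\tfrac{128}3M\,\mathbb E\varphi(\bar v)+2\varphi(m).$$
If $m>4$, then $\mathbb E(\sqrt{W_1}-1)^2\le m+1\le5(\sqrt m-1)^2\le5\varphi(m)$. In both cases (3) follows. ∎

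### A.2 Proof of Theorem 3.1

Throughout, the draws $\xi_t^i$ and the law $\eta_t$ are conditionally independent of the future observations given $Y_{1:t}$.

**VSMC.** Condition on the observations and on the particle system up to the draws $\xi_t^{1:M}$. For nonnegative $f$, the variable $\hat p_{t+1}\eta_{t+1}(f)$ then has mean $M^{-1}\sum_i\mathsf T_{Y_{t+1}}f(\xi^i_t)$. Induction gives the usual unbiasedness identity (Del Moral, 2004): the product $\prod_{j=1}^H\hat p_{t+j}$ has conditional mean $M^{-1}\sum_ip(Y_{t+1:t+H}\mid\xi_t^i)$. By Jensen's inequality and Lemma A.1,
$$\sum_{j<H}D_{t+j}\ge\mathbb E\,\mathrm{KL}\Big(P^*_{t,H}\,\Big\|\,\frac1M\sum_iP_{\xi^i_t,H}\Big)\ge\frac{\mathcal E_{t,H}}{43M}.$$

**COLBO.** The same argument with $H=1$ gives $\mathcal E_{t,1}\le43MD_t$. It remains to prove
$$\mathcal E_{t,H}\le160\,\mathcal S,\qquad\text{where }\ \mathcal S=\sum_{j<H}\mathcal E_{t+j,1}.\tag{4}$$
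This is in the spirit of approximate chain rules for Hellinger distance (Jayram, 2009). The extra difficulty is that new observations reweight the law of the sampled state.

Draw $X\sim\phi_t$, conditionally independently of the future, and let $\mathcal G_j=\sigma(X,Y_{1:t+j})$. Define
$$L_j=\frac{p(Y_{t+1:t+j}\mid X)}{p^*(Y_{t+1:t+j}\mid Y_{1:t})},\qquad \bar L_j=\mathbb E[L_j\mid Y_{1:t+j}],\qquad Z_j=\sqrt{L_j},\qquad \bar Z_j=\sqrt{\bar L_j}.$$
All four are nonnegative $(\mathcal G_j)$-supermartingales started at one, and $\mathcal E_{t,H}=2(1-\mathbb EZ_H)$. Moreover,
$$\mathbb E[Z_{j+1}\mid\mathcal G_j]=Z_j(1-d_j/2),\qquad \mathbb E[\bar Z_{j+1}\mid\mathcal G_j]=\bar Z_j(1-\bar d_j/2).$$
Here $d_j$ is the squared Hellinger distance from $p^*_{t+j}$ to the model's predictive density given $X_t=X$ and $Y_{t+1:t+j}$. Similarly, $\bar d_j$ is the squared distance from $p^*_{t+j}$ to $\int p(\cdot\mid x)\,\phi_{t+j}(dx)$.

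Put $k_j=\int h^2(p^*_{t+j},p(\cdot\mid x))\,\phi_{t+j}(dx)$, so that $\mathbb Ek_j=\mathcal E_{t+j,1}$. Weighting $\phi_t$ by $L_j/\bar L_j$ gives the model's posterior for $X_t$ given $Y_{1:t+j}$. Mixing the filters started at $X_t$ over this posterior gives $\phi_{t+j}$. Convexity of $h^2$ therefore yields
$$\bar d_j\le k_j,\qquad \mathbb E[L_jd_j\mid Y_{1:t+j}]\le\bar L_jk_j .$$

Let $\sigma$ be the minimum of $H$ and the first $j$ at which $Z_j\le1/2$ or $\bar Z_j\ge2$. For $j<\sigma$ we have $Z_j\le2L_j$ and $\bar L_j<4$. Hence
$$1-\mathbb EZ_\sigma=\frac12\sum_{j<H}\mathbb E[\mathbf 1_{j<\sigma}Z_jd_j]\le\sum_{j<H}\mathbb E[\mathbf 1_{\bar L_j<4}L_jd_j]\le4\mathcal S .$$
In the same way, $1-\mathbb E\bar Z_\sigma\le\mathcal S$. Since $\mathbb EZ_\sigma^2\le1$ and $\mathbb E\bar Z_\sigma^2\le1$, it follows that
$$\mathbb E(1-Z_\sigma)^2\le8\mathcal S,\qquad \mathbb E(1-\bar Z_\sigma)^2\le2\mathcal S .$$
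Markov's inequality now gives $\mathbb P(\sigma<H)\le32\mathcal S+2\mathcal S$. Using $z\le2+(1-z)^2$, we obtain
$$\mathbb EZ_\sigma-\mathbb EZ_H\le\mathbb E[Z_\sigma\mathbf 1_{\sigma<H}]\le68\mathcal S+8\mathcal S .$$
Thus $1-\mathbb EZ_H\le80\mathcal S$, which is (4). Note that $160\cdot43=6880$.

**Attainment.** Let $\mathsf X$ be the set of finite observation histories, started at the empty one. Let $p(\cdot\mid x)$ be the true conditional density after history $x$, and let $R$ append the new observation. With $Q=R$, both objectives have $D_t=0$ for all $t$. ∎

### A.3 Proofs of Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* For $t\le k$, set $X_t=(S_0,Y_{1:t})$. By the Markov property, the conditional law of $(Y_{t+1},X_{t+1})$ given $(X_{0:t},Y_{1:t})$ depends only on $X_t$. This law defines a model with the true observation law. In particular, $\int p(y\mid x)\,\phi_t(dx)=p_t^*(y)$.

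For a strongly mixing SSM, two filters started from arbitrary laws and run on the same $k$ observations differ by at most $C\rho^k$ in total variation (see, e.g., Mastrototaro et al., 2024, Appendix A.2). The predictive densities are also bounded above and away from zero. So for $t\ge k$ and $x$ in the support of $\phi_t$, the ratio $p(y\mid x)/p_t^*(y)$ is bounded away from zero and lies within $C\rho^k$ of one.

This ratio has mean one under $\phi_t$. Apply $-\log u\le1-u+C(u-1)^2$ to the average of $M$ independent copies to get $D_t\le C\rho^{2k}/M$. ∎

*Proof of Theorem 3.3.* We have
$$\mathsf T_yU_s^{-1}(x,\cdot)=p(y\mid x)\,\frac{R(x,y,\cdot)-s\nu}{1-s}\ge0 .$$
Thus $\mathsf T_y^s$ is a nonnegative kernel. Its total mass is $p^s(y\mid x)=\int p(y\mid x')\,U_s(x,dx')$, which is a probability density in $y$. Since
$$\chi^s\mathsf T^s_{y_1}\cdots\mathsf T^s_{y_t}=\chi\mathsf T_{y_1}\cdots\mathsf T_{y_t}U_s^{-1}\qquad\text{and}\qquad U_s^{-1}\mathbf 1=\mathbf 1,$$
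the likelihoods agree and $\phi^s_t=\phi_tU_s^{-1}$.

To prove (1), we may assume that the original model also uses its locally optimal proposal. Take any probability measure $\phi\ge s\nu$. Draw $X^i\sim\phi U_s^{-1}$ and then $\tilde X^i\sim U_s(X^i,\cdot)$, independently over $i$. Then $\tilde X^i\sim\phi$. Put
$$v=\frac1M\sum_ip^s(y\mid X^i),\qquad u=\frac1M\sum_ip(y\mid\tilde X^i),$$
so that $v=\mathbb E[u\mid X^{1:M}]$. On $(0,\bar p]$,
$$\log u\le\log v+\frac{u-v}{v}-\frac{(u-v)^2}{2\bar p^{\,2}} .$$
Because $U_s(x,\cdot)\ge s\nu$, the conditional variance of $u$ is at least $(s/M)\operatorname{Var}_\nu[p(y\mid\cdot)]$. Taking expectations gives
$$V_s^M(y,\phi U_s^{-1})\ge V^M(y,\phi)+\frac{s}{2M\bar p^{\,2}}\operatorname{Var}_\nu[p(y\mid\cdot)].\tag{5}$$
Every filter satisfies $\phi_t\ge\epsilon\nu$, so (1) follows. ∎

### A.4 Proof of Theorem 3.4

Suppose that $\theta_t\to\theta_\infty\in\Theta$ and that $p_{\theta_\infty}(y\mid\cdot)$ is nonconstant for some $y$. Then the filters $\phi_t$, $t\ge1$, stay in a compact set $\mathsf C$ of strictly positive vectors.

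**Step 1: an ascent direction.** We construct a vector $v$, an affine map $\kappa$ into zero-sum vectors, a symbol $y_0$ and a constant $c>0$. They satisfy, at $\theta_\infty$ and for all $\phi\in\mathsf C$ and all $y$,
$$\partial_\theta\Phi\;v+\partial_\phi\Phi\;\kappa(\phi)=\kappa(\Phi(\phi,y)),\tag{6}$$
$$\partial_\theta V^M\,v+\partial_\phi V^M\,\kappa(\phi)\ge c\,\mathbf 1\{y=y_0\}.\tag{7}$$
The submersion assumption lets us lift smooth curves of kernels to curves in $\Theta$.

*Case 1: $Q=R$ at $\theta_\infty$.* Let $\nu$ be uniform. Let $v$ be the tangent at $s=0$ of a lift of the curve $\mathsf T^s$, equipped with its locally optimal proposals. Put
$$\kappa(\phi)=\partial_s(\phi U_s^{-1})\big|_{s=0}=\phi-\nu .$$
Differentiating $\Phi^s(\phi U_s^{-1},y)=\Phi(\phi,y)U_s^{-1}$ gives (6). Dividing (5) by $s$ and letting $s\downarrow0$ gives (7).

*Case 2: $Q(x,y_0,\cdot)\ne R(x,y_0,\cdot)$ for some $x$ and $y_0$.* Keep $\mathsf T$ fixed, move the proposal along $(1-s)Q+sR$, and take $\kappa=0$. Then (6) is immediate.

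Let $F(Q_1,\dots,Q_M)$ be the value of $V^M$ when sample $i$ uses proposal $Q_i$. The map $q\mapsto q\log(a+a'/q)$ is concave for $a\ge0$ and $a'>0$, so $F$ is concave in each argument separately. By symmetry, the derivative in (7) is at least
$$M\{F(R,Q,\dots,Q)-F(Q,Q,\dots,Q)\}.$$
By Jensen's inequality, this is nonnegative for all $y$ and positive for $y=y_0$. Continuity on $\mathsf C$ gives (7).

**Step 2: the tangent filter aligns with $\kappa$.** Put $f_t=\psi_tv-\kappa(\phi_t)$. By (2), (6) and uniform continuity,
$$f_{t+1}=\partial_\phi\Phi_{\theta_{t+1}}(\phi_t,Y_{t+1})\,f_t+o(1).$$
For zero-sum $f$, let $\|f\|_\phi=\max_xf(x)/\phi(x)-\min_xf(x)/\phi(x)$. These norms are uniformly equivalent to the Euclidean norm for $\phi\in\mathsf C$.

With $\phi'=\Phi(\phi,y)$, differentiation gives
$$\frac{(\partial_\phi\Phi\,f)(x')}{\phi'(x')}=\sum_x\frac{\phi(x)\mathsf T_y(x,x')}{\phi\mathsf T_y(x')}\,\frac{f(x)}{\phi(x)}-\text{const}.$$
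For each $x'$, the weights in this sum add to one. They are at least $a\phi(x)$, where $a=\min\mathsf T/\max\mathsf T$ is bounded away from zero along the iterates. Hence $\|\partial_\phi\Phi\,f\|_{\phi'}\le(1-a)\|f\|_\phi$, and so $f_t\to0$.

**Step 3: contradiction.** By (2), (7) and Step 2,
$$\langle\theta_{t+1}-\theta_t,v\rangle\ge\gamma_{t+1}\big(c\,\mathbf 1\{Y_{t+1}=y_0\}-o(1)\big).$$
Since the step sizes are nonincreasing with infinite sum, summation by parts shows that the $\gamma$-weighted frequency of $y_0$ converges to its ordinary frequency, which is positive. Thus $\langle\theta_t,v\rangle\to\infty$, contradicting convergence. ∎

## Appendix B Proofs of Section 4

Constants in this appendix depend only on the data-generating HMM and may change from line to line. Write $g(y)=(g_1(y),\dots,g_d(y))$. The belief satisfies $b_{t+1}=\Lambda(b_t,Y_{t+1})$, where
$$\Lambda(b,y)=\frac{b\,\operatorname{diag}(g(y))\,A}{\langle b,g(y)\rangle}.$$
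We discard the null set on which $g(y)=0$. Let $\mathsf B_1$ and $\mathsf B$ be the sets of probability vectors with all entries at least $\epsilon$ and at least $\epsilon/2$, respectively. Then $b_0\in\mathsf B_1$, and $\Lambda$ takes values in $\mathsf B_1$.

### B.1 The lower bound

Let $P^{(i)}$ be the law of $Y_{1:H}$ given $S_1=i$, so that $P^*_{t,H}=\sum_ib_t(i)P^{(i)}$. By linear independence, there are bounded functions $f_1,\dots,f_d$ with $\int f_j\,dP^{(i)}=\mathbf 1\{i=j\}$.

For any model, define $\pi(x)_j=\int f_j\,dP_{x,H}$. The $L^1$ distance is at most $2h$, so
$$|\pi(x)-b_t|^2\le Ch^2(P^*_{t,H},P_{x,H}).$$
Theorem 3.1 gives
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\int|\pi(x)-b_t|^2\,\eta_t(dx)\le CM\Delta .\tag{8}$$
If the model has at most $K$ states, the left side is at least
$$\lim_{t\to\infty}\mathbb E\operatorname{dist}(b_t,\pi(\mathsf X))^2\ge e_K^2 .$$
This proves Theorem 4.1(i). ∎

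### B.2 Rounding adapted to a codebook

Rounding to the nearest point of a codebook would change the observation law, at a cost that does not decrease with $M$. We instead use a mean-preserving rounding whose mesh shrinks near the codebook.

**Lemma B.1.** *Let $\Gamma$ be a set of at most $k$ probability vectors, and let $\alpha\in(0,\epsilon/4]$ and $\tau\in(0,1/2]$. There is a set $\mathsf X\subset\mathsf B$ with at most $C(d,\alpha)\,k\log(1/\tau)$ points, and a Markov kernel $\mathrm{Rd}$ from $\mathsf B_1$ to $\mathsf X$, such that $\mathrm{Rd}(b,\cdot)$ has mean $b$ and is supported within distance*
$$r(b)=\alpha\big(\operatorname{dist}(b,\Gamma)+\tau\big)$$
*of $b$.*

*Proof.* Choose the integer $j$ with $d2^{-j}\le r(b)<2d2^{-j}$. Round each of the first $d-1$ coordinates of $b$ at random to a neighbouring point of $2^{-j}\mathbb Z$, preserving its mean. Choose the last coordinate so that the sum is one. The result $z$ has mean $b$ and satisfies
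$$|z-b|\le d2^{-j}\le r(b)\le2\alpha\le\epsilon/2 .$$
Hence $z\in\mathsf B$.

Since $r(b)\in[\alpha\tau,2\alpha]$, at most $2+\log_2(2/\tau)$ values of $j$ occur. At level $j$,
$$\operatorname{dist}(z,\Gamma)\le r(b)/\alpha+r(b)\le4d2^{-j}/\alpha .$$
So at most $k(8d/\alpha+1)^{d-1}$ points occur at each level. ∎

### B.3 The rounded-belief model

Let $\Gamma$ be an optimal $k$-point codebook for $\mu$. By projection, we may take it inside the simplex. On the set $\mathsf X$ of Lemma B.1, define
$$\chi=\mathrm{Rd}(b_0,\cdot),\qquad p(y\mid z)=\langle z,g(y)\rangle,\qquad R(z,y,\cdot)=\mathrm{Rd}(\Lambda(z,y),\cdot),$$
and use the proposal $Q=R$.

**The observation law is exact.** Because the rounding preserves means,
$$\int z'\,\mathsf T_y(z,dz')=z\operatorname{diag}(g(y))A .$$
By induction, the model has the true likelihood, and $\int z\,\phi_t(dz)=b_t$.

**Every trajectory tracks the belief.** Let
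$$\mathfrak d(b,b')=\max_i\log\frac{b(i)}{b'(i)}-\min_i\log\frac{b(i)}{b'(i)}$$
be the Hilbert metric. On $\mathsf B$ it is equivalent to the Euclidean metric, with some constant $c_1$. Since $A$ is positive, the contraction theorem of Birkhoff (1957) gives $\rho<1$ such that
$$\mathfrak d(\Lambda(b,y),\Lambda(b',y))\le\rho\,\mathfrak d(b,b')\qquad\text{for all }y .$$

Consider any trajectory with $z_0$ in the support of $\chi$ and $z_t$ in the support of $R(z_{t-1},Y_t,\cdot)$. Put $u_t=\mathfrak d(z_t,b_t)$ and $z_t'=\Lambda(z_{t-1},Y_t)$. Then $\mathfrak d(z_t',b_t)\le\rho u_{t-1}$, and Lemma B.1 gives
$$\mathfrak d(z_t,z_t')\le c_1\alpha\big(\operatorname{dist}(b_t,\Gamma)+c_1\rho u_{t-1}+\tau\big).$$
Fix $\alpha$ so small that $\rho'=\rho(1+c_1^2\alpha)<1$. Iterating these inequalities yields
$$|z_t-b_t|\le E_t:=C\sum_{s=0}^t(\rho')^{t-s}\big(\operatorname{dist}(b_s,\Gamma)+\tau\big).\tag{9}$$
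The bound $E_t$ depends only on the observations. It applies to every point in the support of $\phi_t$, and to every VSMC particle at time $t$. By Minkowski's inequality and the convergence of the law of $b_s$ to $\mu$,
$$\limsup_{t\to\infty}\mathbb EE_t^2\le C(e_k^2+\tau^2).\tag{10}$$

### B.4 The deficits

We use one elementary inequality for both objectives. Let $\bar z$ be a random element of $\mathsf B$ with mean $z^\circ$, and let $\beta$ be a nonzero nonnegative vector. Then
$$\log\langle z^\circ,\beta\rangle-\mathbb E\log\langle\bar z,\beta\rangle\le C\,\mathbb E|\bar z-z^\circ|^2 .\tag{11}$$
Indeed, $u=\langle\bar z,\beta\rangle/\langle z^\circ,\beta\rangle$ has mean one, is at least $\epsilon/2$, and satisfies $|u-1|\le2|\bar z-z^\circ|/\epsilon$. Now apply $-\log u\le1-u+C(u-1)^2$.

Condition on all observations, and let $\bar z_t=M^{-1}\sum_i\xi_t^i$. For both objectives, $\hat p_{t+1}=\langle\bar z_t,g(Y_{t+1})\rangle$.

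**COLBO.** The average $\bar z_t$ has mean $b_t$. By (9), its total variance is at most $E_t^2/M$. Thus (11) gives $D_t\le C\,\mathbb EE_t^2/M$.

**VSMC.** Put $z_0^\circ=b_0$ and $z_t^\circ=\Lambda(\bar z_{t-1},Y_t)$. Given the draws up to $\xi_{t-1}^{1:M}$, the normalised weights $\omega^i\propto\langle\xi^i_{t-1},g(Y_t)\rangle$ are fixed, and $\omega^i\le2/(\epsilon M)$. The conditional mean of $\bar z_t$ is
$$\sum_i\omega^i\Lambda(\xi^i_{t-1},Y_t)=z_t^\circ .$$
Its conditional variance has one contribution from rounding and one from resampling. By (9), their sum is at most
$$\sum_i(\omega^i)^2E_t^2+\frac{E_t^2}M\le\frac{CE_t^2}{M}.$$
The same mean and variance statements hold at $t=0$.

Fix $n$, and define $\beta_n=\mathbf 1$ and $\beta_t=\operatorname{diag}(g(Y_{t+1}))A\beta_{t+1}$. Then
$$p^*(Y_{1:n})=\langle z_0^\circ,\beta_0\rangle,\qquad \langle\bar z_t,\beta_t\rangle=\hat p_{t+1}\langle z^\circ_{t+1},\beta_{t+1}\rangle .$$
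Telescoping gives
$$\log p^*(Y_{1:n})-\sum_{t<n}\log\hat p_{t+1}=\sum_{t<n}\big\{\log\langle z_t^\circ,\beta_t\rangle-\log\langle\bar z_t,\beta_t\rangle\big\}.$$
Applying (11) conditionally to each term yields $\sum_{t<n}D_t\le(C/M)\sum_{t<n}\mathbb EE_t^2$.

In both cases, (10) proves Theorem 4.1(ii).

For (iii), use the rounding from the proof of Lemma B.1 at a single level $j$ with $d2^{-j}\le\epsilon/2$. There are at most $(2^j+1)^{d-1}$ states, and (9) holds with $E_t=C2^{-j}$. The rest of the argument is unchanged. Take the largest $j$ allowed by $K$. ∎

### B.5 Proof of Corollary 4.2

For (a), combine Theorem 4.1(i) with Theorem 4.1(ii), taking $\tau=K^{-1/\mathfrak D}$ and $k=\lfloor K/(C\log(1/\tau))\rfloor$.

For (b), note that $\mu$ dominates a measure of mass $m>0$ with bounded density. Any $K$ balls of radius $r$ carry at most $CKr^{d-1}$ of this mass. Choosing $r$ so that this equals $m/2$ gives $e_K^2\ge cK^{-2/(d-1)}$. Now apply parts (i) and (iii) of Theorem 4.1.

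Part (c) follows from (8) and Theorem 4.1(iii). ∎

## Appendix C Proof of Proposition 5.1

The interpolation is a segment in the convex set of realisations described by Faurre (1976). Put $\mathsf G=\binom FB$. The Riccati equation is
$$\mathsf G\Sigma\mathsf G^\top+\Omega=\operatorname{diag}(\Sigma,0)+\Omega_1 .$$
Multiplying by $1-s$ and adding $s\Omega_1$ gives
$$\mathsf G\,(1-s)\Sigma\,\mathsf G^\top+(1-s)\Omega+s\Omega_1=\operatorname{diag}((1-s)\Sigma,0)+\Omega_1 .$$
So model $s$ has the same gain, innovation covariance and filter mean $\hat x_t$ as the original model. It therefore has the same likelihood. Its filter is $N(\hat x_t,(1-s)\Sigma)$, and its predictive density is
$$p^s(\cdot\mid x)=N\big(Bx,\ \operatorname{Cov}W'_1+sB\Sigma B^\top\big).$$

Let $s<s'$ and $Z\sim N(0,(s'-s)\Sigma)$. Adding $Z$ to an independent draw from the filter of model $s'$ gives a draw from the filter of model $s$. Also, $p^{s'}(y\mid x)=\mathbb E\,p^s(y\mid x+Z)$. Conditional Jensen's inequality shows that each COLBO term is nondecreasing in $s$. The increase is strict if $B\Sigma\ne0$, since $p^s(y\mid x+Z)$ is then nonconstant. At $s=1$ the filter is a point mass, so the bound is tight.

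Finally, suppose that $B\Sigma=0$. The Riccati equation then says that $\Sigma-F\Sigma F^\top$ is the conditional covariance of $W_1$ given $W_1'$, which is positive semidefinite. Hence $F^j\Sigma(F^j)^\top\preceq\Sigma$, and so $BF^j\Sigma=0$, for every $j\ge0$. Observability forces $\Sigma=0$. ∎
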